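\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\att}{\mathit{att}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\reach}{\rightsquigarrow}

\title{Depth-First Inference for Factor Graph Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Chiang and Riley's theorem on exact inference in \emph{factor graph grammars} (FGGs) with finite variable domains. The theorem expresses the sum--product through the least solution of a polynomial system, computable in linear time for nonrecursive grammars and in cubic time for linearly recursive ones. The existing argument splits the system into strongly connected components, orders them, and calls a solver for linear systems. We replace these stages with one memoized recursion, in which an unfinished call is represented by an unknown and each call ends by summing one geometric series. Both time bounds follow from the same invariant, and divergent sums need no separate treatment.
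\end{abstract}

\section{Introduction}
\label{sec:intro}

Many probability models, including hidden Markov models and probabilistic context-free grammars, correspond to a whole family of factor graphs. \citet{cr} introduced FGGs to describe such families. Their main inference result (Theorem~15, in their \S5.1) shows how to compute the total weight of a family, even an infinite one, directly from the grammar when the variables have finite domains.

Their proof follows a standard method for weighted grammars and recursive probabilistic models \citep{goodman,ns,ey}. One writes down polynomial equations, finds the strongly connected components of their dependency graph, and solves the components in reverse topological order, choosing a method for each. A linear component is passed to a matrix algorithm. Another route is available because linearly recursive grammars correspond to \emph{nonexpansive} context-free grammars: one can stratify derivations by their dimension and solve a linear system for each stratum \citep{ls}. Both routes first find a hierarchy of linear systems and then solve them.

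Here, we show that there is no need to find the hierarchy. Evaluate the equations by memoized recursion, and let any call that is still running stand for its own unknown value. If two factors of a product both depended on running calls, then both would lead back to the current call, which is what linear recursion forbids. So every call ends with a single equation $x = ax+b$. The proof has three steps:
\begin{itemize}
\item We derive the equations and verify that their least solution gives the sum--product (\S\ref{sec:equations}). This step is classical.
\item We solve them by depth-first search, with one induction covering both kinds of grammar (\S\ref{sec:search}). This step is the simplification.
\item We count operations (\S\ref{sec:time}).
\end{itemize}
No result from the literature is assumed. The use of a placeholder for a recursive call appears in the work of \citet{sg} and \citet{jks}, and replacing $x$ by $a^*b$ is the usual elimination step of regular algebra \citep{bc,lehmann}. What we add is the observation that taking this step whenever a call returns keeps every expression affine. Appendix~\ref{sec:other} compares the proofs in more detail.

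\section{Background}

We recall the definitions of \citet{cr} (\S\ref{sec:fgg}) and fix conventions for arithmetic (\S\ref{sec:weights}).

\subsection{Factor graph grammars}
\label{sec:fgg}

A \emph{fragment} has finitely many labeled nodes and edges, a sequence $\att(e)$ of endpoints for each edge $e$, and a sequence $\ext$ of external nodes. These sequences may repeat nodes. The label $\lab(e)$ has a \emph{type}, which prescribes the sequence of labels of the endpoints of $e$. The label of a node $v$ determines its domain $\Omega(v)$. An \emph{assignment} $\xi$ picks a value in $\Omega(v)$ for each node $v$, and acts on sequences of nodes position by position.

\begin{definition}
A \emph{FGG} $G=(N,T,P,S)$ has disjoint finite sets $N$ and $T$ of nonterminal and terminal edge labels, a start symbol $S\in N$ of empty type, and a finite set $P$ of rules $X\to R$. In each rule, $X\in N$, and $R$ is a fragment whose external nodes match the type of $X$. The label of a terminal edge $e$ determines a function $F(e)$ from the values of its endpoints to $\mathbb{R}_{\ge0}$.
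\end{definition}

\begin{definition}
An \emph{$X$-type derivation} is a finite tree with a rule $X\to R$ at the root and, for each nonterminal edge $e$ of $R$, a $\lab(e)$-type derivation as a child. To form its \emph{derived graph}, take a separate copy of the right-hand side at each tree node, identify the endpoints of each nonterminal edge, in order, with the external nodes of the corresponding child, and delete the nonterminal edges. The \emph{sum--product} of $G$ is
\[
Z_G=\sum_D\sum_\xi\prod_e F(e)\bigl(\xi(\att(e))\bigr),
\]
where $D$ ranges over $S$-type derivations, and $\xi$ and $e$ range over the assignments and edges of the derived graph of $D$.
\end{definition}

\begin{definition}
\label{def:recursive}
Call $G$ \emph{nonrecursive} if, for every $X$, no $X$-type derivation has a proper $X$-type subtree. Otherwise, call it \emph{linearly recursive} if, for every $X$, no $X$-type derivation has two disjoint proper $X$-type subtrees.
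\end{definition}

\subsection{Weights and costs}
\label{sec:weights}

Since $Z_G$ can diverge, we work in $[0,\infty]$, as do \citet{cms}, and set $0\cdot\infty=0$. Sums may then be rearranged freely, products distribute over them, and polynomials with coefficients in $[0,\infty]$ are monotone. Vectors are compared coordinatewise. A polynomial is \emph{affine} if its degree is at most one.

Let $a^*=\sum_{i\ge0}a^i$, which is $1/(1-a)$ if $a<1$ and $\infty$ otherwise. For $a,b,q\in[0,\infty]$,
\begin{equation}
\label{eq:star}
aa^*+1=a^*,
\qquad\text{and}\qquad
q\ge aq+b \implies q\ge a^*b.
\end{equation}
The implication holds because induction gives $q\ge(1+a+\cdots+a^j)\,b$ for every $j$.

Arithmetic operations, comparisons, and table lookups have unit cost. Chiang and Riley measure a grammar by its number of rules, so their bounds also treat evaluating one right-hand side under one assignment as constant time. We state the theorem under the same convention and give the dependence on the number of edges in \S\ref{sec:time}.

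\section{Inference}

\begin{theorem}[\citealp{cr}, Theorem~15]
\label{thm:main}
Suppose that a FGG $G$ has $|G|$ rules, at most $k+1$ nodes per right-hand side, and at most $m$ values per node, where $m\ge1$. Then $Z_G$ is the start coordinate of the least solution of a system of polynomial equations $x=f_x$ with nonnegative coefficients. Moreover, it can be computed
\begin{enumerate}
\item in time $O(|G|m^{k+1})$ when $G$ is nonrecursive;
\item in time $O(|G|^3m^{3(k+1)})$ when $G$ is linearly recursive.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. Put $M=|G|m^{k+1}$.

\subsection{The equations}
\label{sec:equations}

For each rule $X\to R$, with nonterminal edges $e_1,\ldots,e_l$, and each assignment $\xi$ of $R$, form a \emph{production} $x\xrightarrow{c}y_1\cdots y_l$, where
\[
x=\bigl(X,\xi(\ext)\bigr),\qquad
y_i=\bigl(\lab(e_i),\xi(\att(e_i))\bigr),\qquad
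c=\prod_{\text{terminal $e$ in $R$}}F(e)\bigl(\xi(\att(e))\bigr).
\]
Productions from different rules or assignments are kept distinct. There are at most $M$ of them. The pairs occurring in them, together with the start pair $s=(S,\epsilon)$, are called \emph{items}.

An \emph{$x$-tree} is a finite tree with a production $x\xrightarrow{c}y_1\cdots y_l$ at the root and a $y_i$-tree as its $i$th child. Its weight is the product of all its coefficients $c$. Let $z_x$ be the total weight of the $x$-trees. Regarding the items as unknowns, consider the system
\begin{equation}
\label{eq:system}
x=f_x,\qquad\text{where}\quad f_x=\sum_{x\xrightarrow{c}y_1\cdots y_l}c\,y_1\cdots y_l.
\end{equation}

\begin{lemma}
\label{lem:least}
We have $z_s=Z_G$, and $z$ is the least solution of~\eqref{eq:system}.
\end{lemma}

\begin{proof}
An assignment of a derived graph amounts to an assignment of each copied right-hand side, agreeing on identified nodes. Agreement at a nonterminal edge says exactly that its item is the left-hand side of the child's production. So the pairs $(D,\xi)$ in the definition of $Z_G$ are in bijection with the $s$-trees. Each terminal edge lies in one copy, so weights are preserved, and $z_s=Z_G$.

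Splitting trees at the root gives $z=f(z)$. It also gives $z^{(h+1)}=f(z^{(h)})$, where $z^{(h)}$ counts only trees with at most $h$ levels, and $z^{(0)}=0$. If $w=f(w)$, then $z^{(h)}\le w$ for all $h$ by induction and monotonicity. Hence $z=\sup_h z^{(h)}\le w$.
\end{proof}

\subsection{Depth-first search}
\label{sec:search}

First discard every item that has no tree, along with the productions that mention it. No tree is lost, so $z$ is unchanged on the remaining items and, by the same argument, is the least solution of the remaining system. If $s$ is discarded, then $Z_G=0$.

Otherwise, run Algorithm~\ref{alg:search}. It keeps a table $t$ with one polynomial $t_y$ for each item $y$. We write $f_x(t)$ for $f_x$ with every $y$ replaced by $t_y$, and $t(z)$ for the table evaluated at $z$. Each item is first \emph{new}, then \emph{open}, and finally \emph{closed}.

\begin{algorithm}[ht]
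\begin{algorithmic}[1]
\Procedure{Visit}{$x$}
  \If{$x$ is new}
    \State open $x$
    \State call \textsc{Visit}$(y)$ for each $y$ on the right-hand side of a production for $x$
    \State write $f_x(t)=ax+b$, with $a$ constant and $b$ affine and free of $x$ \label{line:write}
    \State substitute $a^*b$ for $x$ throughout $t$, and close $x$ \label{line:subst}
  \EndIf
\EndProcedure
\State for each item $x$, mark $x$ new and set $t_x$ to the unknown $x$
\State for each item $x$, call \textsc{Visit}$(x)$
\State \Return $t_s$
\end{algorithmic}
\caption{Computing the sum--product of a nonrecursive or linearly recursive FGG.}
\label{alg:search}
\end{algorithm}

\begin{example}
A linearly recursive FGG with no nodes can have the equations
\[
s=xy,\qquad x=1+\tfrac12y,\qquad y=\tfrac14x+\tfrac12y.
\]
The search opens $s$, $x$, and $y$. Closing $y$ sets $t_y=(\frac12)^*\cdot\frac14x=\frac12x$. Now $f_x(t)=\frac14x+1$, so closing $x$ sets $t_x=\frac43$ and $t_y=\frac23$. Both factors of $xy$ are now constants, and $Z_G=\frac89$.
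\end{example}

Write $y\reach u$ if some $y$-tree contains a $u$-tree, possibly itself. This relation is transitive, since any $u$-subtree can be replaced by any other $u$-tree. Because every item has a tree, it is also reflexive, and $x\reach y$ whenever $y$ is on the right-hand side of a production for $x$.

\begin{lemma}
\label{lem:search}
Let $G$ be nonrecursive or linearly recursive. At line~\ref{line:write}, $f_x(t)$ is constant in the first case and affine in the second. Throughout the search:
\begin{enumerate}
\item[(a)] If $y$ is not closed, then $t_y=y$. If $y$ is closed, then $t_y$ is affine, and each unknown $u$ in it is open and satisfies $y\reach u$.
\item[(b)] If $y$ is closed, then $t_y=f_y(t)$.
\item[(c)] $t(z)\le z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties (a)--(c) hold initially, and opening an item preserves them. Suppose that they hold when \textsc{Visit}$(x)$ reaches line~\ref{line:write}. The open items form the chain of running calls, which ends at $x$. So $u\reach x$ for every open $u$.

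Consider a production $x\xrightarrow{c}y_1\cdots y_l$. No $y_i$ is new, so by (a), if $t_{y_i}$ is nonconstant, then $y_i\reach u\reach x$ for some open $u$. For each such $i$, choose a $y_i$-tree containing an $x$-tree, and for the other $i$, choose any $y_i$-tree. Together these form an $x$-tree with disjoint proper $x$-subtrees, one for each nonconstant factor $t_{y_i}$. Forgetting the assignments turns $x$-trees into $X$-type derivations, where $X$ is the nonterminal of $x$. By Definition~\ref{def:recursive}, there is therefore no nonconstant factor if $G$ is nonrecursive, and at most one if $G$ is linearly recursive. This proves the claim about $f_x(t)$.

It remains to check the table $t'$ produced by line~\ref{line:subst}.

(a) Only $t_x$ and entries of closed items can contain $x$, and any entry $t_y$ that does has $y\reach x$. The substitution keeps it affine, removes $x$, and introduces only unknowns $u$ of $b$. Each such $u$ differs from $x$ and comes from some $t_{y_i}$ as above. So $u$ is still open, and $y\reach x\reach y_i\reach u$.

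(b) Substitution preserves the identities of the items already closed. For $x$ itself, \eqref{eq:star} gives
\[
f_x(t')=aa^*b+b=a^*b=t'_x.
\]

(c) By monotonicity,
\[
z_x=f_x(z)\ge f_x(t(z))=az_x+b(z),
\]
so $z_x\ge a^*b(z)$ by~\eqref{eq:star}. Now $t'(z)$ is $t$ evaluated at $z$ with the coordinate $z_x$ lowered to $a^*b(z)$. Hence $t'(z)\le t(z)\le z$.
\end{proof}

Each item is opened once, so the search ends, with every item closed. Then $t$ is a vector of constants by (a), a solution by (b), and no greater than the least solution by (c). Thus $t=z$, and the algorithm returns $Z_G$, whether it is finite or infinite.

\subsection{Running time}
\label{sec:time}

Let $L=O(M)$ be the time needed to write down the productions. The items that have trees can be found in $O(L)$ time by the usual counting method \citep{dg}. Each production counts its unmarked right-hand positions. When the count is zero, we mark its left-hand side, and when an item is first marked, we decrement the count at each of its occurrences. Every item that remains has a production, so at most $M$ items remain.

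Apart from lines~\ref{line:write} and~\ref{line:subst}, the search takes $O(L)$ time. Store an entry as a symbol until its item is closed. After that, store it as a number if it is constant, and otherwise as a vector of at most $M+1$ coefficients. Keep the vectors in a list, so that line~\ref{line:subst} only has to update $t_x$ and the listed entries.
\begin{enumerate}
\item If $G$ is nonrecursive, the list stays empty by Lemma~\ref{lem:search}, and each production is evaluated once, on numbers. The total is $O(L)=O(M)$.
\item If $G$ is linearly recursive, each production is evaluated once, by multiplying its constant factors and then scaling and adding at most one vector. This takes $O(L+M^2)$ time in all. Line~\ref{line:subst} runs at most $M$ times and updates at most $M$ entries in $O(M)$ time each. The total is $O(L+M^3)=O(M^3)$.
\end{enumerate}
This proves Theorem~\ref{thm:main}. \qed

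\medskip
If every edge is charged separately, and right-hand sides have at most $d$ edges, then the bounds $O(L)$ and $O(L+M^3)$ hold with $L=O((d+1)M)$.

\section{Conclusion}

Exact inference in nonrecursive and linearly recursive FGGs needs only memoized recursion and the geometric series. Linear recursion enters the argument once, to show that two unfinished values are never multiplied. The proof also applies to the max--product semiring, with sums read as suprema, so that $a^*=1$ for $a\le1$ and $a^*=\infty$ otherwise. For nonlinearly recursive grammars, Lemma~\ref{lem:least} still gives the equations, but line~\ref{line:write} can fail, and the theorem makes no claim about running time.

\section*{Broader Impact}

This paper reproves a known theorem. Its likely use is in teaching, implementing, and formally verifying inference algorithms.

\appendix

\section{Relationship to other proofs}
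\label{sec:other}

\subsection{Shared steps}

System~\eqref{eq:system} is that of \citet{cr}, with their auxiliary unknowns for right-hand sides substituted away. They state its connection to $Z_G$ without a detailed proof. Lemma~\ref{lem:least} supplies the classical argument relating derivation trees to least solutions \citep[see][]{kuich}.

Discarding items without trees is also a standard step, and the proof by components needs it implicitly. For example, the equations $s=1+su$ and $u=us$ come from a FGG with just one derivation. That FGG is nonrecursive, yet its nonterminals form a single component with quadratic equations.

\subsection{Steps removed}

Beyond the shared steps, a complete proof by components uses four ingredients:
\begin{enumerate}
\item A linear-time algorithm that finds and orders the strongly connected components \citep{tarjan}.
\item The fact that least solutions of successive components combine into the least solution of the whole system, an instance of the principle of \citet{bekic}.
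\item A proof that each component can be evaluated directly or becomes linear once the earlier ones are solved.
\item A cubic-time algorithm for the least solution of a linear system over $[0,\infty]$, such as that of \citet{lehmann}. Matrix inversion alone does not cover divergence: it fails on $x=x+1$ and returns $-1$ on $x=2x+1$.
\end{enumerate}
Lemma~\ref{lem:search} replaces all four. Its tree argument plays the role of the third, and the checks of (a)--(c) are all that is needed in place of the other three. Tarjan's algorithm is itself a depth-first search, and line~\ref{line:subst} is a Gauss--Jordan step. Interleaving search and elimination means that we never identify a component or prove either algorithm correct separately.

\subsection{Other recursive solvers}

\citet{sg} record recursive calls as references, but then solve the resulting equations by strongly connected components. \citet{jks} likewise generate equations and pass them to a solver. Top-down fixed-point algorithms \citep{lv} answer a circular call with a current approximation and iterate. Algorithm~\ref{alg:search} answers it with an unknown and evaluates each equation exactly once.

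\end{document}
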